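# The Worst-Case Price of Local Invariance in Graph Regularized NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized nonnegative matrix factorization (GNMF) seeks a few nonnegative parts whose coefficients vary slowly along a neighborhood graph. We show that such a representation need not exist, even for noiseless data of small nonnegative rank $r$. We measure smoothness by the *distortion*, a scale-invariant ratio between the graph energies of the coefficients and of the data. Relative squared error $\delta$ and distortion $r/(4\delta)$ are always attainable with $r$ parts. Conversely, fix $\varepsilon\in(0,1)$ and let $r$ and $1/\delta$ exceed a large power of $\log(r/\delta)$. We construct data with $p\ge r/\delta$ features such that, on their Gaussian-weighted nearest neighbor graph, every nonnegative factorization with error at most $\delta$ and at most $\delta p$ parts has distortion at least $\delta^{\varepsilon-1}$. The bound persists after selecting any $k$ features, with $\delta k$ in place of $\delta p$. It follows that exact factorizations with distortion polynomial in $r$ can require $\exp(r^{\Omega(1)})$ parts. We also show that $4^r$ parts always suffice.

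## 1 Introduction

Nonnegative matrix factorization (NMF) writes each sample as a nonnegative combination of a few nonnegative parts [2]. The parts are often interpretable, and the coefficient vectors, or codes, serve as features for clustering. However, NMF does not ask that similar samples receive similar codes.

GNMF adds this requirement, known as local invariance, by penalizing the energy of the codes on a nearest neighbor graph [3]. Wang and Min [1] combine the penalty with an $\ell_{2,0}$ constraint that retains $k$ features, and study algorithms for the resulting model. Such models presuppose that a representation by few parts can be both accurate and smooth.

This paper asks whether that is true. Suppose the data are generated exactly by $r$ parts. Is there a nonnegative factorization, possibly with different and more numerous parts, whose codes are about as smooth as the data? Without sign constraints, principal component analysis gives a positive answer. With sign constraints, the trivial factorization $X=IX$ is perfectly smooth, but it uses one part per feature.

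We prove that the trivial factorization can be nearly optimal. Lower bounds on nonnegative rank cannot show this, because the nonnegative rank is small by hypothesis. Instead, we build pairs of close samples from a counting identity with exponentially large coefficients, and show that no small nonnegative factorization avoids the cancellation in that identity.

The paper makes three contributions.

1. For all data of nonnegative rank at most $r$ and all graphs, we give two smooth factorizations. One has $r$ parts, relative squared error at most $\delta$ and distortion at most $r/(4\delta)$. The other is exact, with at most $4^r$ parts and distortion at most $r^2$.
2. We prove a worst-case lower bound $\delta^{\varepsilon-1}$ on the distortion of factorizations of any $k$ features with at most $\delta k$ parts and error at most $\delta$ (Theorem 1). It holds when $r$ and $1/\delta$ exceed a large power of $\log(r/\delta)$.
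3. We deduce that, for each $\beta\in(0,1)$, data with $p$ features and polylogarithmic nonnegative rank can need $p^{1-\beta}$ parts for an exact smooth factorization. We also obtain a sharp worst-case square-root law for the normalized GNMF objective.

## 2 Related work

This section recalls the models and the sources of our techniques. We write $\|\cdot\|_2$ for the Euclidean or spectral norm. Positive parts $Y_+$, negative parts $Y_-$ and absolute values $|Y|$ of matrices are taken entrywise.

### 2.1 NMF

Let $X\in\mathbb R_+^{p\times n}$ have $p$ features and $n$ samples $x_j$. A nonnegative factorization with $R$ parts is a pair $W\in\mathbb R_+^{p\times R}$, $H\in\mathbb R_+^{R\times n}$. Its *error* is $\|X-WH\|_F^2/\|X\|_F^2$. The least $R$ allowing error zero is the nonnegative rank $\operatorname{rank}_+(X)$. For a feature set $S$, we write $X_S$ for the corresponding rows.

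### 2.2 GNMF

Let $L$ be the Laplacian of a graph on the samples with weights $a_{jl}\ge0$. The energy of a matrix $Y$ with columns $y_j$ is
$$\mathcal E(Y)=\operatorname{Tr}(YLY^T)=\sum_{j<l}a_{jl}\|y_j-y_l\|_2^2 .$$
The model of [1] is
$$\min_{W,H\ge0,\ \|W\|_{2,0}\le k}\ \tfrac12\|X-WH\|_F^2+\lambda\,\mathcal E(H),\tag{1}$$
where $\|W\|_{2,0}$ counts nonzero rows.

By a *standard graph* we mean a nearest neighbor graph, with any positive number of neighbors, and Gaussian edge weights $\exp(-\|x_j-x_l\|_2^2/(2\sigma^2))$. The bandwidth $\sigma$ is the largest distance from a sample to its nearest neighbor, a common choice [6]. As in [1], the graph is built from all features.

The substitution $(W,H)\mapsto(cW,H/c)$ can make the penalty in (1) arbitrarily small [4, 5]. Any measure of smoothness must therefore account for the scale of $W$.

### 2.3 Lower bounds for nonnegative factorizations

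Nonnegative rank governs the size of linear programming formulations [7]. A nonnegative factorization can always be rescaled to have controlled entries [8]. The sensitivity of codes for a fixed $W$ is governed by Hoffman's constant [9], which is not bounded in terms of $r$. We know of no earlier lower bound on sensitivity that allows the parts to be replaced by arbitrary new ones.

Our proof draws on two lines of work. Proof complexity provides statements whose low-degree proofs need very large coefficients [10, 11, 12]. Lemma 1 is a result of this type, and it uses Grigoriev's device of evaluating counting formulas at fractional values [13].

Lifting theorems transfer local nonnegativity to nonnegative rank-one matrices [14, 15, 16]. Lemma 2 follows the Fourier argument of [16] and the density-restoring partition of [17]. We restrict the features to a polynomial design [18], which makes the bound nearly linear in their number.

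## 3 Proposed framework

We first define distortion and give the upper bounds. We then construct the hard data and prove the lower bound.

### 3.1 Distortion

When $\mathcal E(X)>0$, define
$$\mathcal D(W,H)=\frac{\|W\|_2^2\,\mathcal E(H)}{\mathcal E(X)} .$$
For a factorization of $X_S$, the denominator is $\mathcal E(X_S)$. Every exact factorization has $\mathcal D\ge1$, and $X=IX$ has $\mathcal D=1$.

The problem is easy if either sign constraint is dropped. Let $U$ be an orthonormal basis of the column space of $X$, and put $Z=U^TX$.

- The factorization $X=UZ$ has distortion $1$.
- Taking $W=[U,-U]$ and stacking $Z_+,Z_-$ gives $H\ge0$ and distortion at most $2$.
- Taking $W=[U_+,U_-]\ge0$ and stacking $Z,-Z$ gives distortion at most $2\operatorname{rank}(X)$.

### 3.2 Two smooth factorizations

Here $X=W_0H_0$ is an exact nonnegative factorization with $r$ unit-norm parts, and the graph is arbitrary. The first construction is ordinary ridge regularization.

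**Proposition 1** (Few parts). *For every $\delta>0$ there is $H\ge0$ such that $(W_0,H)$ has error at most $\delta$ and distortion at most $r/(4\delta)$.*

*Proof.* Encode a sample $x$ by the minimizer $h$ of $\|x-W_0h\|_2^2+\delta\|h\|_2^2$ over $h\ge0$. The exact code $h_0$ of $x$ satisfies $\|h_0\|_2\le\|x\|_2$, because the parts have nonnegative inner products. Comparing $h$ with $h_0$ gives the error bound.

Let $u$ be the difference of two samples and $v$ the difference of their codes. Adding the two variational inequalities gives
$$\|W_0v\|_2^2+\delta\|v\|_2^2\le\langle u,W_0v\rangle\le\|W_0v\|_2^2+\tfrac14\|u\|_2^2 .$$
Thus $\mathcal E(H)\le\mathcal E(X)/(4\delta)$. Finally, $\|W_0\|_2^2\le r$. ∎

The second construction uses sign-compatible decompositions in the sense of Rockafellar [19].

**Proposition 2** (Many parts). *There is an exact nonnegative factorization of $X$ with at most $4^r$ parts and distortion at most $r^2$.*

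*Proof.* Write $W_0=UV$, where $U$ has $\rho\le r$ orthonormal columns. Each row of $U$ lies in the cone $\{u:V^Tu\ge0\}$. Intersect this cone with each closed orthant of $\mathbb R^\rho$. Every extreme ray of the resulting pointed cones lies on a line cut out by $\rho-1$ of $r+\rho$ fixed hyperplanes. There are therefore at most $2\binom{r+\rho}{\rho-1}\le4^r$ rays in total. Let their unit generators be the rows of $Y$.

By Carathéodory's theorem, each row of $U$ is a nonnegative combination of at most $\rho$ generators from one orthant. This gives $U=W'Y$ with $W'\ge0$. Generators from one orthant have nonnegative inner products, so $\|W'\|_F^2\le\|U\|_F^2=\rho$.

Discard the zero columns of $W'$ and the matching rows of $Y$. Let $G$ be the diagonal matrix of the remaining column norms, and put
$$W=W'G^{-1},\qquad H=GYU^TX=G(YV)H_0\ge0 .$$
Then $WH=X$. The matrix $W$ has unit columns and at most $\rho$ nonzero entries per row, so $\|W\|_2^2\le\rho$. Since $\|GY\|_F^2\le\rho$, we also have $\mathcal E(H)\le\rho\,\mathcal E(X)$. ∎

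### 3.3 Construction of the data

**Assumption 1.** The number $\varepsilon\in(0,1)$ is fixed, and $C=C(\varepsilon)\ge1600/\varepsilon$ is a sufficiently large constant. The integer $r\ge C$ and the number $\delta\in(0,1)$ satisfy
$$\min\{r,1/\delta\}\ge Q^C,\qquad Q=\log(r/\delta).$$

Choose a prime $q\in[r^{1/4},r^{1/3}]$ and set
$$d=\Big\lfloor\frac{\varepsilon\log(1/\delta)}{200\log Q}\Big\rfloor\ge2,\qquad N=10d,\qquad p=q^{d+1}.$$
Choose the integer $t$ so that $\eta=2^{1-t}$ satisfies
$$\delta^{1/2-\varepsilon/4}\le\eta<2\delta^{1/2-\varepsilon/4}.\tag{2}$$
Put $\alpha=\log r/\log Q$. Then $(2\alpha/C)\log(1/\delta)\le\log p\le\alpha\log(1/\delta)$. By Assumption 1, $(\alpha/C)\log(1/\delta)$ is at least each of $\log r$ and $\log(1/\delta)$. Hence
$$\max\{r/\delta,\ \delta^{-\alpha/C}\}\le p\le\delta^{-\alpha},\qquad \log p\le Q^2.\tag{3}$$

**A counting system.** There are $t$ levels $i=0,\dots,t-1$, each with $2N$ *slots*. For each $i$ there is also a *layer* consisting of left and right *ports*.

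- Layer $i$ has one left port for each slot of level $i$, and $N$ permanent left ports.
- If $i<t-1$, layer $i$ has two right ports for each slot of level $i+1$.
- Layer $t-1$ has $2N$ permanent right ports.

The set $V$ of variables consists of the slots, the permanent ports, and a *tag* $o$ with state $0$ or $1$. A *pointer* of a port is either a port on the opposite side of its layer or the value "none". The state of a permanent port is its pointer. A slot is either empty, or occupied with a pointer for each of its at most three ports.

Let $\Omega=\{\pm1\}^\kappa$ be the smallest cube with at least $1+(4N+1)^3$ elements. For each variable, fix a surjection from $\Omega$ onto its states, and one representative symbol for each state. The state of the tag is read from the first bit. Thus each $z\in\Omega^V$ assigns a state to every variable.

A port is *active* if it is permanent or its slot is occupied. An active port is *paired* if it points to an active port that points back. Let $D_i^+(z)$ and $D_i^-(z)$ count the unpaired active left and right ports of layer $i$. Let $N_i(z)$ count the occupied slots of level $i$, and put $N_t=N$. The two sides of a layer have equally many paired ports, so
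$$D_i^+-D_i^-=(N_i-N)-2(N_{i+1}-N).$$
Define
$$F^\pm(z)=\operatorname{tag}(z_o)+\eta\sum_{i<t}2^iD_i^\pm(z),\qquad T(z)=N_0(z)-N .$$
The difference of the two sums telescopes, and we obtain
$$F^+-F^-=\eta T,\qquad |T|\le N,\qquad 0\le F^\pm\le3|V|.\tag{4}$$
Call $z$ a *solution* if $F^+(z)=F^-(z)=0$.

Splitting according to the pointer of each port shows that $F^+$ and $F^-$ are sums of nonnegative functions of at most two variables.

**Features and samples.** Since $d,t\le Q$, we have $|V|=O(Q^2)$, and so $|V|\le r^{1/6}\le q$. Identify $V$ with a subset of $\mathbb F_q$. The features are the $p$ polynomials $f$ over $\mathbb F_q$ of degree at most $d$. A *table* is a map $b:V\times\mathbb F_q\to\Omega$. Each table defines two samples $x_b^\pm\in\mathbb R_+^p$ by
$$z(f,b)=\big(b(v,f(v))\big)_{v\in V},\qquad x_b^\pm(f)=F^\pm(z(f,b)).$$
All these samples are nonnegative combinations of the vectors $f\mapsto\mathbf 1\{f(u)=c,\ f(v)=c'\}$, where $u,v\in V$ and $c,c'\in\mathbb F_q$. Any matrix of such samples therefore has nonnegative rank at most $|V|^2q^2\le r$.

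**Constants.** Put
$$M=|V||\Omega|,\qquad B=M^{2d},\qquad \tau=\lceil\log_2p\rceil,\qquad K=9M^2\tau,$$
$$\Lambda=3BK^{2d},\qquad \Gamma=300|V|B\Lambda .$$
We have $M=O(Q^5)$ and $K=O(Q^{12})$. Since $Q$ is large,
$$16BN\le4\Gamma\le Q^{50d}\le\delta^{-\varepsilon/4}.\tag{5}$$

### 3.4 Lower bound analysis

Expectations over $z$ and $b$ are uniform. A character of $\Omega^V$ is a product $\chi=\prod_v\chi_v$ of characters of $\Omega$. Its *support* is the set of $v$ with $\chi_v\ne1$. The *degree* of a function is the largest support size in its Fourier expansion.

Call $\varphi:\Omega^V\to\mathbb R$ *locally nonnegative* if it has degree at most $2d$ and $\mathbb E[\varphi\mid z_J]\ge0$ for every $J\subseteq V$ with $|J|\le2d$. Such a function has at most $B$ nonzero Fourier coefficients, each bounded in absolute value by $\mathbb E\varphi$. Hence
$$|\varphi|\le B\,\mathbb E\varphi.\tag{6}$$

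**Lemma 1** (Fractional counting). *There are functions $\mu,\psi$ on $\Omega^V$ with the following properties.*

*(i) $\mathbb E[\mu F^\pm]=0$ and $\mathbb E[\psi T]=1$.*

*(ii) The functions $\mu$ and $\varphi^\pm=\big(B(\mu+\eta)\pm\psi\big)/(3B)$ are locally nonnegative and have mean at most $1$. In particular, $|\mu|\le B$ and $|\psi|\le3B^2$.*

*Proof.* We use the formulas for a random matching, with a fractional number of occupied slots at each level. Put $\nu_i=N+2^{-i}$ for $i<t$, and $\nu_t=N$. The surplus $g_i=N+\nu_i-2\nu_{i+1}$ of left ports is $0$ for $i<t-1$ and $\eta$ for $i=t-1$.

A *record* declares some slots occupied and others empty. It also declares some disjoint pairs of opposite ports matched, and some further left ports single. Every port it mentions must be permanent or belong to a slot declared occupied.

Suppose a record has $u_i$ occupied and $u_i'$ empty slots at level $i$, and $e_i$ pairs and $s_i$ single ports in layer $i$. With $(x)_j=x(x-1)\cdots(x-j+1)$, its weight is
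$$\prod_{i<t}\frac{(\nu_i)_{u_i}(2N-\nu_i)_{u_i'}}{(2N)_{u_i+u_i'}}\cdot\frac{(g_i)_{s_i}}{(N+\nu_i)_{e_i+s_i}} .\tag{7}$$
We only use records with at most $8d$ declared slots and at most $6d$ pairs and single ports. All denominators are then positive.

We claim that the weight of a record equals the total weight of its extensions by the answers to one query. There are two kinds of queries.

First, query an undeclared slot of level $i$. The answers "occupied" and "empty" multiply the weight by
$$\frac{\nu_i-u_i}{2N-u_i-u_i'}\qquad\text{and}\qquad\frac{2N-\nu_i-u_i'}{2N-u_i-u_i'}.\tag{8}$$
These factors lie in $[0,1]$ and sum to $1$.

Second, query an unmentioned port of layer $i$ that is known to be active. An answer matches it to an unmentioned opposite port that is not known to be inactive, and declares that port's slot occupied if necessary. A left port may also answer "single". Each answer multiplies the weight by a fraction with denominator $N+\nu_i-e_i-s_i$. The numerator is:

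- $1$ for a partner already known to be active;
- the "occupied" factor (8) of the partner's slot, if that slot was undeclared;
- $g_i-s_i$ for the answer "single".

For a right port, the numerators sum to
$$(N+u_i-e_i-s_i)+(\nu_i-u_i).$$
For a left port, with the convention $u_t=N$, they sum to
$$(2u_{i+1}-e_i)+2(\nu_{i+1}-u_{i+1})+(g_i-s_i).$$
Both sums equal the denominator, which proves the claim.

Now let $|J|\le2d$ and $\zeta\in\Omega^J$. Declare the slots in $J$ occupied or empty as $\zeta$ specifies. For each pointer from $x$ to $y$ in $\zeta$, declare $x,y$ matched and the slot of $y$, if any, occupied. Declare left ports with pointer "none" single. Call $\zeta$ *coherent* if these declarations form a record, all its symbols are representatives, no right port has pointer "none", and the tag, if present, is $0$.

Let $\Psi_J(\zeta)$ be the weight of this record when $\zeta$ is coherent, and $0$ otherwise. The coherent extensions of a coherent $\zeta$ to one more variable correspond to the answers obtained by querying that variable's slot and ports, where these are still undetermined. The tag has one coherent value, which leaves the weight unchanged. An incoherent $\zeta$ has no coherent extension. By the claim, the signed measures $\Psi_J$ have total mass $1$ and consistent marginals.

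We may therefore define $\psi$, of degree at most $2d$, by the Fourier coefficients $\hat\psi(\chi)=\int\chi\,d\Psi_J$, where $J$ is the support of $\chi$. Then
$$\mathbb E[\psi\,\mathbf 1\{z_J=\zeta\}]=\Psi_J(\zeta)\qquad(|J|\le2d).$$
In particular, $\mathbb E\psi=1$ and $\mathbb E[\psi T]=\nu_0-N=1$.

For $s\ge1$ we have $|(g_i)_s|\le\eta(s-1)!$ and $(N+\nu_i)_{e+s}\ge s!$. Hence every weight (7) has absolute value at most $1$, and at most $\eta$ if the record has a single port. A coherent $\zeta$ without single ports extends to a solution: occupy exactly $N$ slots at each level, complete each matching, and set the tag to $0$. Consequently
$$|\Psi_J(\zeta)|\le\begin{cases}1&\text{if $\zeta$ extends to a solution,}\\ \eta&\text{otherwise.}\end{cases}\tag{9}$$

For each extendable pair $(J,\zeta)$ with $|J|=2d$, choose one solution extending it. At most $B$ solutions are chosen. Let $\mu$ be the density of the uniform distribution on them, truncated to degree $2d$. Then $\mu$ is locally nonnegative with mean $1$. Since $F^\pm$ has degree at most $2$, we have $\mathbb E[\mu F^\pm]=0$.

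For $|J|=2d$, the quantity $\mathbb E[B(\mu+\eta)\mathbf 1\{z_J=\zeta\}]$ is always at least $\eta$, and it is at least $1$ when $\zeta$ is extendable. By (9), $\mathbb E[\varphi^\pm\mid z_J]\ge0$. Smaller sets $J$ follow by averaging. The means of $\varphi^\pm$ are at most $(2B+1)/(3B)\le1$, and the pointwise bounds follow from (6). ∎

For a function $\varphi$ and a vector $w\in\mathbb R_+^p$, put
$$\Phi_w(b)=\sum_fw(f)\,\varphi(z(f,b)).$$
The next lemma bounds the negative part of $\Phi_w$ in terms of $\|w\|_2$, whereas the trivial bound involves $\|w\|_1$.

**Lemma 2** (Lifting). *Let $\varphi$ be locally nonnegative with mean at most $1$. For every $w\ge0$,*
$$\big(\mathbb E_b\,(\Phi_w(b))_-^2\big)^{1/2}\le\Lambda\|w\|_2 .$$

*Proof.* Assume $\|w\|_2=1$, and write $w(A)=\sum_{f\in A}w(f)$. We split the features into groups.

Let $A$ be the set of features not yet grouped. While $w(A)>K^{2d}$, choose a largest $I\subseteq V$ with $|I|\le2d$ for which some set $G=\{f\in A:f|_I=a\}$ satisfies $w(G)\ge K^{-|I|}w(A)$. The empty set qualifies, so $I$ exists. Remove $G$ from $A$.

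Since $w(G)>1$, the group $G$ contains two distinct polynomials, and therefore $|I|\le d$. Maximality of $I$ gives
$$w(\{f\in G:f|_J=c\})\le K^{-|J|}w(G)\tag{10}$$
for all $J\subseteq V\setminus I$ with $|J|\le d$ and all $c\in\mathbb F_q^J$. The features left at the end contribute at most $BK^{2d}$ to $|\Phi_w|$.

For a group $G$ with set $I$, expand
$$\varphi(z)=\sum_\chi\varphi_\chi(z_I)\chi(z),\qquad\varphi_\chi=\mathbb E[\varphi\chi\mid z_I],$$
over the characters supported outside $I$. Call a term *low* if the support $J$ of $\chi$ has size at most $d$, and *high* otherwise.

*Low terms.* Here $|I\cup J|\le2d$, so local nonnegativity gives $|\varphi_\chi|\le\varphi_1\le B$. All $f\in G$ have the same $z_I(f,b)$. The low terms of $G$ therefore contribute at least $-w(G)B(\Theta(b)-1)_+$, where
$$\Theta=\sum_{\chi\ne1\text{ low}}|P_\chi|,\qquad P_\chi(b)=\frac1{w(G)}\sum_{f\in G}w(f)\chi(z(f,b)).$$
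The function $P_\chi$ is a multilinear polynomial of degree $|J|$ in the independent uniform signs $\chi_v(b(v,c))$, with $v\in J$ and $c\in\mathbb F_q$. Its coefficients are nonnegative, sum to $1$, and are at most $K^{-|J|}$ by (10). Thus $\|P_\chi\|_{L^2}\le K^{-|J|/2}$.

Bonami's inequality states that $\|P\|_{L^\tau}\le(\tau-1)^{j/2}\|P\|_{L^2}$ for $\tau\ge2$ and every polynomial $P$ of degree $j$ in independent uniform signs [20, Ch. 9]. It gives $\|P_\chi\|_{L^\tau}\le(3M)^{-|J|}$. At most $M^j$ characters have support size $j$, so $\|\Theta\|_{L^\tau}\le1/2$ and
$$\mathbb E(\Theta-1)_+^2\le\mathbb E\Theta^\tau\le1/p .$$
Since $\sum_Gw(G)\le\sqrt p$, the negative part of the sum of all low terms has $L^2$ norm at most $B$.

*High terms.* Expand these into characters $\chi'$ of $\Omega^V$, each of which has support size greater than $d$. The function $b\mapsto\chi'(z(f,b))$ is a character of the table. It determines $\chi'$ and more than $d$ values of $f$, so it determines $f$. These functions are thus orthonormal over all pairs $(f,\chi')$. The sum of the high terms of all groups has $L^2$ norm at most $\|w\|_2\|\varphi\|_{L^2}\le B$.

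The three contributions total at most $BK^{2d}+2B\le\Lambda$. ∎

**Lemma 3** (A finite data set). *There are $m=p^5$ tables $b_1,\dots,b_m$ with the following properties. Write $z_{fj}=z(f,b_j)$ and $x_j^\pm=x_{b_j}^\pm$.*

*(i) For $\varphi\in\{\mu,\varphi^+,\varphi^-\}$ and every $w\ge0$,*
$$\frac1m\sum_j(\Phi_w(b_j))_-^2\le4\Lambda^2\|w\|_2^2 .$$

*(ii) For every feature $f$,*
$$\frac1m\sum_j(\psi T)(z_{fj})\ge\frac12,\qquad \frac1m\sum_j\big(\mu(F^++F^-)\big)(z_{fj})\le\frac1p .$$

*(iii) $\|x_j^+-x_j^-\|_2^2\le p\eta^2N^2$, while samples with different indices $j$ have squared distance at least $p/4$.*

*Proof.* Choose the tables independently and uniformly. We apply Hoeffding's inequality to each property.

(i) Take a $1/p$-net of the nonnegative unit vectors, of size at most $(3p)^p$. For a unit vector $w$, the variable $(\Phi_w)_-^2$ lies in $[0,B^2p]$, and its mean is at most $\Lambda^2$ by Lemma 2. Its sample mean exceeds $2\Lambda^2$ with probability at most $e^{-2p^3}$. Take a union bound over the net and the three functions. Moving $w$ by $1/p$ changes $\Phi_w$ by at most $B/\sqrt p\le\Lambda/2$, which extends the bound to all $w$.

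(ii) The summands are bounded in absolute value by $\Gamma\le p$. By Lemma 1, their means are $1$ and $0$. Each of the $2p$ averages deviates from its mean by more than $1/p$ with probability at most $2e^{-p/2}$.

(iii) The first bound follows from (4). Put $\theta_j(c)=\operatorname{tag}(b_j(o,c))$. Except with probability at most $m^2e^{-q/32}$, every difference $\theta_j-\theta_l$ with $j\ne l$ takes each of the values $\pm1$ at least $q/8$ times. This probability is small because $q\ge Q^{C/4}$ and $\log p\le Q^2$.

Since $d\ge2$, the values of a uniform feature $f$ at three distinct points are independent. The mean of $x_j^\pm(f)$ given $f(o)=c$ is therefore $\theta_j(c)$ plus a constant independent of $c$. By Jensen's inequality, the squared distance between samples with different indices, divided by $p$, is at least
$$\min_{a\in\mathbb R}\tfrac18\big((a+1)^2+(a-1)^2\big)=\tfrac14 .$$

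For large $C$, the failure probabilities sum to less than $1$. ∎

**Theorem 1** (The price of local invariance). *Under Assumption 1, there is $X\in\mathbb R_+^{p\times n}$ with $\operatorname{rank}_+(X)\le r$, $n=2p^5$ and $p$ satisfying (3), for which the following holds on every standard graph. Let $S$ be any set of $k\ge1$ features. If $W\in\mathbb R_+^{k\times R}$ and $H\in\mathbb R_+^{R\times n}$ satisfy*
$$R\le\delta k,\qquad\|X_S-WH\|_F^2\le\delta\|X_S\|_F^2,$$
*then*
$$\|W\|_2^2\operatorname{Tr}(HLH^T)\ \ge\ \delta^{\varepsilon-1}\operatorname{Tr}(X_SLX_S^T)\ >\ 0 .$$

*Proof.* Let $X=[X^+,X^-]$ consist of the samples of Lemma 3. Its nonnegative rank was bounded in Section 3.3.

*Step 1: the graph.* By (2) and Assumption 1, $(\eta N)^{-2}\ge Q^{C/2-3}$. Lemma 3(iii) shows that $x_j^+$ and $x_j^-$ are each other's nearest neighbors, and that $\sigma^2\le p\eta^2N^2$. By Lemma 3(ii), every row of $X^+-X^-$ is nonzero. Hence $\sigma>0$ and $\mathcal E(X_S)>0$.

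The $m$ edges within pairs have weights in $[1/2,1]$. Every other edge has weight at most $\exp(-1/(8\eta^2N^2))$. Since $\log m=O(Q^2)$, the other edges contribute at most
$$18m^2k|V|^2\exp\big(-1/(8\eta^2N^2)\big)\le mk\eta^2$$
to $\mathcal E(X_S)$. Write $H=[H^+,H^-]$ and $\Delta=H^+-H^-$. Then
$$\mathcal E(X_S)\le2mk\eta^2N^2,\qquad\mathcal E(H)\ge\tfrac12\|\Delta\|_F^2 .\tag{11}$$

*Step 2: approximate positivity.* For a $k\times m$ matrix $Y$, put
$$\langle\varphi,Y\rangle=\frac1{km}\sum_{f\in S}\sum_j\varphi(z_{fj})Y_{fj},\qquad\operatorname{rms}(Y)=\frac{\|Y\|_F}{\sqrt{km}} .$$
Let $G=H^++H^-$. The error hypothesis and (4) give
$$\operatorname{rms}(WH^\pm-X_S^\pm)\le5|V|\sqrt\delta,\qquad\operatorname{rms}(WG)\le16|V|.\tag{12}$$

Extend the columns $w_c$ of $W$ by zero outside $S$. Let $0\le G'\le G$ entrywise, and let $\varphi\in\{\mu,\varphi^+,\varphi^-\}$. Lemma 3(i) and two applications of the Cauchy–Schwarz inequality give
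$$\langle\varphi,WG'\rangle\ \ge\ -\frac{2\Lambda}k\sum_{c=1}^R\|w_c\|_2\Big(\frac1m\sum_jG_{cj}^2\Big)^{1/2}\ \ge\ -2\Lambda\sqrt{\frac Rk}\,\operatorname{rms}(WG).$$
The last step uses $\sum_{c,j}\|w_c\|_2^2G_{cj}^2\le\|WG\|_F^2$, which holds because both factors are nonnegative. Thus
$$\langle\varphi,WG'\rangle\ge-\gamma,\qquad\gamma=32|V|\Lambda\sqrt\delta .\tag{13}$$

*Step 3: the codes of neighbors differ.* Equations (4) and (12), with Lemma 3(ii), give
$$\langle\psi,W\Delta\rangle\ge\frac\eta2-30|V|B^2\sqrt\delta .\tag{14}$$
On the other hand, the definition of $\varphi^\pm$ and (13) give
$$\begin{aligned}\langle\psi,W\Delta\rangle&=B\langle\mu+\eta,W|\Delta|\rangle-3B\langle\varphi^-,W\Delta_+\rangle-3B\langle\varphi^+,W\Delta_-\rangle\\&\le B\langle\mu,W|\Delta|\rangle+B\eta\langle1,W|\Delta|\rangle+6B\gamma .\end{aligned}\tag{15}$$
Apply (13) to $G'=G-|\Delta|$, and then use Lemma 3(ii) and (12):
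$$\langle\mu,W|\Delta|\rangle\le\langle\mu,WG\rangle+\gamma\le\frac1p+10|V|B\sqrt\delta+\gamma .\tag{16}$$
Since $1/p\le\sqrt\delta$ and $B\le\Lambda$, inequalities (14)–(16) combine to
$$\frac\eta2\le B\eta\langle1,W|\Delta|\rangle+\Gamma\sqrt\delta .$$
By (2) and (5), $\Gamma\sqrt\delta\le\eta/4$. Hence $\langle1,W|\Delta|\rangle\ge1/(4B)$, and
$$\|W\|_2^2\|\Delta\|_F^2\ge\big\|W|\Delta|\big\|_F^2\ge\frac{km}{16B^2}.$$
Finally, (11), (2) and (5) yield
$$\mathcal D(W,H)\ge\frac1{64B^2N^2\eta^2}\ge\frac{\delta^{\varepsilon/2-1}}{(16BN)^2}\ge\delta^{\varepsilon-1}.\qquad∎$$

The theorem is not vacuous: by (3), $\delta p\ge r$, so the exact factorization of all $p$ features meets its hypotheses. The same proof applies to the graph with one neighbor per sample and 0–1 weights.

## 4 Applications

We apply Theorem 1 to the choice of the number of parts and to model (1).

### 4.1 Application to the number of parts and selected features

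**Corollary 1.** *For every $\beta\in(0,1)$ there is $c>0$ such that, for all large $r$, some data matrix has nonnegative rank at most $r$, has $p\ge\exp(r^c)$ features, and has the following property on its standard graphs. Every exact nonnegative factorization of any $k$ of its features with at most $kp^{-\beta}$ parts has distortion at least $p^{c/2}$.*

*Proof.* Take $\varepsilon=1/2$, $c=\beta/(2C)$ and $\delta=\exp(-r^c)$. For large $r$ we have $r^c\le Q\le r^{2c}$. So Assumption 1 holds, and $C/\beta\le\alpha\le1/c$. By (3), $p\ge1/\delta$ and $p^{-\beta}\le\delta\le p^{-c}$. Now apply Theorem 1. ∎

With $k$ parts, the factorization $X_S=IX_S$ has distortion $1$. The bound on the number of parts is therefore optimal up to the factor $p^\beta$. The corollary charges nothing for discarded features. On these data, the $\ell_{2,0}$ constraint permits an exact smooth factorization only if it leaves fewer than $p^\beta R$ features.

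Together with Proposition 2, this places the worst-case number of parts for an exact factorization with distortion at most $r^2$ between $\exp(r^{\Omega(1)})$ and $4^r$.

The obstruction does not require exponentially small error. For fixed $a>0$ and $\delta=r^{-a}$, Theorem 1 shows that error at most $\delta$ and distortion below $\delta^{\varepsilon-1}$ can require $r^{\Omega(\log r/\log\log r)}$ parts.

It also survives the common normalization of $W$ to unit columns, under which $\|W\|_2^2\le R$. For an exact factorization of the data in Corollary 1, either $R$ or $\mathcal E(H)/\mathcal E(X)$ is then at least $\exp(r^{\Omega(1)})$.

### 4.2 Application to the GNMF objective

Fix the scale in (1) by requiring $\|W\|_2\le1$. Let $v_R$ be the infimum of (1) with $R$ parts and $k=p$, divided by $\|X\|_F^2$. Define the effective regularization strength
$$\omega=\lambda\,\mathcal E(X)/\|X\|_F^2 .$$
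Without sign constraints, the corresponding value is at most $\omega$ whenever $R\ge\operatorname{rank}(X)$.

**Corollary 2** (Square-root law). *If $\operatorname{rank}_+(X)\le r$ and $\omega>0$, then $v_r\le\sqrt{r\omega/2}$. Conversely, fix $\varepsilon\in(0,1)$. For every sufficiently small $\omega>0$, there are data with $\operatorname{rank}_+(X)\le(\log(1/\omega))^{2C}$ and a value of $\lambda$ giving this $\omega$ on a standard graph, such that*
$$v_R\ge\omega^{1/2+\varepsilon}\qquad\text{for all }R\le\omega^{-1/2}.$$

*Proof.* After rescaling, Proposition 1 gives $v_r\le\delta/2+r\omega/(4\delta)$. Take $\delta=\sqrt{r\omega/2}$.

For the converse, take $\delta=\sqrt\omega$ and $r=\lfloor(\log(1/\omega))^{2C}\rfloor$. For small $\omega$, Assumption 1 holds and $\alpha\ge2C$, so $\delta p\ge\omega^{-1/2}$. By Theorem 1, every admissible factorization has error above $\delta$ or distortion at least $\delta^{\varepsilon-1}$. Therefore
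$$v_R\ge\min\{\delta/2,\ \omega\delta^{\varepsilon-1}\}\ge\omega^{1/2+\varepsilon}.\qquad∎$$

A smaller budget $k$ only shrinks the feasible set, so the lower bound holds for every $k$.

## 5 Conclusion

A small nonnegative rank does not guarantee the smooth representation by few parts that GNMF seeks. In the worst case, and when the nonnegative rank is a large power of $\log(1/\delta)$, ridge regularization already attains nearly the best exponent in the trade-off between error and distortion. An exact smooth factorization can need almost as many parts as retained features. These limits concern the model itself, so they apply to every optimization algorithm.

The lower bounds are asymptotic, have large constants, and use constructed data. They do not say how often the obstruction occurs in practice. Two questions remain open: whether $2^{\Omega(r)}$ parts can be necessary, and how many parts are needed for smooth codes at a constant error level.
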